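\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\thetam}{\theta_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Uniqueness and multiplicity in a model of debt\\ with bankruptcy risk and currency devaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the second order system of Hamilton-Jacobi equations that describes feedback equilibria between a sovereign borrower and risk-neutral lenders. Capuani, Gilmore and Nguyen proved that it has a solution. We obtain existence under weaker hypotheses, and we prove that the solution is unique for all sufficiently large volatilities, provided that the costs are $C^2$ and uniformly convex and the repayment cost satisfies $L'(u)/L''(u)\to0$ as $u\to1$. We then show that uniqueness fails in general. Suppose that the growth rate is positive and below the interest rate, the salvage rate is below an explicit threshold, and devaluation is expensive enough or unavailable. Then, for every small volatility and every $N$, there is a repayment cost in the same class for which the system has at least $N$ solutions whenever the bankruptcy risk is small in a weighted $L^1$ norm.
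\end{abstract}

\section{Introduction}
This paper is concerned with the number of solutions to the system
\begin{equation}\label{sys}
\begin{cases}
(r+\rho(x))V~=~\rho(x)B+H(x,V',p)+\dfrac{\sigma^2x^2}{2}V'',\\[8pt]
(r+\lambda+v(x))p-(r+\lambda)~=~\rho(x)[\theta(x)-p]+H_\xi(x,V',p)\,p'+\dfrac{\sigma^2x^2}{2}p'',
\end{cases}
\end{equation}
with the boundary conditions
\begin{equation}\label{BC}
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta(x^*).
\end{equation}
The variable $x$ is the debt-to-income ratio of a sovereign state whose income has growth rate $\mu$ and volatility $\sigma$. The unknowns are the state's optimal expected cost $V$ and the price $p$ of its bonds. The state pays a fraction $u$ of its income to the lenders, at a cost $L(u)$, and devalues its currency at a rate $v$, at a cost $c(v)$. Bankruptcy arrives with intensity $\rho(x)$, and at the latest when $x$ reaches $x^*$. It costs $B$ to the state and leaves the lenders with a fraction $\theta(x)$ of their capital. The best policy depends on the price and the fair price depends on the policy, so \eqref{sys} describes a Nash equilibrium.

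Models of this kind go back to Nu\~no and Thomas \cite{NT} and to Bressan and Nguyen \cite{BN}. For $\sigma>0$, a solution was constructed in \cite{BMNP} when $\rho\equiv0$ and $v\equiv0$. Bankruptcy risk was added in \cite{BJ} and devaluation in \cite{MN}. The closest work to ours is that of Capuani, Gilmore and Nguyen \cite{CGN}, who allow both. Their Theorem 3.1 provides one solution for which $V$ is increasing and $v$ vanishes near $x=0$. These proofs are topological, and we know of no earlier theorem on uniqueness or non-uniqueness for \eqref{sys}--\eqref{BC} with $\sigma>0$. For $\sigma=0$, equilibria are constructed in \cite{BMNP,MN2}. In that setting, with $\rho\equiv v\equiv0$, Remark 4.4 of \cite{BMNP} raises the possibility of a second equilibrium and argues that there is no third. In other models, self-fulfilling bond prices are a well-known source of multiplicity; see Calvo \cite{Ca}, Lorenzoni and Werning \cite{LW}, and Aguiar and Amador \cite{AA}. The economic mechanism behind our examples is close to the one in \cite{AA}.

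We strengthen the theorem of \cite{CGN} to an existence and uniqueness theorem for large volatility, and we show that the restriction on the volatility cannot be dropped. The assumptions (A1)--(A4) are listed in Section 2.
\begin{itemize}
\item {\it Under (A1)--(A3), which are weaker than the hypotheses of \cite{CGN}, a solution exists for every $\sigma>0$. Every solution has $V'>0$, and has $v=0$ on an explicit neighborhood of the origin (Theorem \ref{T1}).}
\item {\it If in addition $L,c$ are $C^2$ and uniformly convex, and $L'(u)/L''(u)\to0$ as $u\to1$, then the solution is unique for all large $\sigma$. No smallness condition is placed on the other data (Theorem \ref{T2}).}
\item {\it Assume that $0<\mu<r$, that $c'(0)\ge rB/(r-\mu)$ or there is no devaluation, and that $\theta(x^*)$ satisfies the explicit inequality \eqref{thr}. For every small $\sigma$ and every $N$ there is a cost $L$, as in the previous item, which gives at least $N$ solutions whenever $\int_0^{x^*}\rho(x)x^{-2}dx$ is small (Theorem \ref{T3}).}
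\end{itemize}
In particular, the number of solutions has no upper bound under the hypotheses of \cite{CGN}, or under those of \cite{BMNP} or \cite{MN}.

Large volatility does not make \eqref{sys} a small perturbation of a linear system. The diffusion degenerates at the origin, and the solution has a nonlinear layer of width $\sigma^{-2}$ there. We estimate all solutions uniformly in this layer, where the limiting price equation has conservation form. For multiplicity, we start from a solution with no repayment and look at the maximum point of $V'/p$, which is the marginal benefit of repaying. If lenders expect a small repayment near this point, the benefit increases. A staircase-shaped marginal cost $L'$ then sustains one solution for each step.

Section 2 recalls the model and the properties of $H$. Section 3 contains the three theorems and their proofs.

\section{The model and the system of Hamilton-Jacobi equations}
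\subsection{Model and assumptions}
We refer to \cite[Section 2]{CGN} for the derivation. Let $r>0$ be the interest rate and $\lambda\ge0$ the rate at which the principal is repaid. Let $\mu\in\mathbb R$, $\sigma,B,x^*>0$ and $0\le\vmax<\infty$. Throughout, we write
\[
k:=r+\lambda,\qquad \theta^*:=\theta(x^*),\qquad a:=\sigma^2/2,\qquad A(x):=ax^2,\qquad \kappa:=\lambda+\mu-a.
\]
Given the price $p(\cdot)$, the debt-to-income ratio is a diffusion with volatility $\sigma x$ and drift
\[
\Big(\frac kp-\lambda-\mu+\sigma^2-v\Big)x-\frac up .
\]
The borrower minimizes the expectation of $\int_0^{T_B}e^{-rs}[L(u)+c(v)]\,ds+e^{-rT_B}B$, where $T_B$ is the bankruptcy time. Our basic assumptions are the following.
{\it
\begin{itemize}
\item[\bf(A1)] $\theta:[0,x^*]\to\,]0,1]$ is continuous.
\item[\bf(A2)] $\rho:[0,x^*[\,\to[0,\infty[$ is continuous and non-decreasing, and $\rho(x)=O(x)$ as $x\to0$.
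\item[\bf(A3)] $L\in C^1([0,1[)$ and $c\in C^1([0,\vmax[)$ vanish at $0$. Their derivatives are positive, strictly increasing and unbounded.
\end{itemize}}
\noindent For uniqueness we also use
{\it
\begin{itemize}
\item[\bf(A4)] $L$ and $c$ are $C^2$, with $L'',c''\ge\delta_0>0$, and $L'(u)/L''(u)\to0$ as $u\to1$.
\end{itemize}}
The case $\vmax=0$ means that there is no devaluation. The conditions on $c$ are then void, and below we set $c'(0)=+\infty$ and $c^\circ\equiv\tilde v\equiv0$.

In \cite{CGN}, $\theta$ is also non-increasing and locally Lipschitz on $[0,x^*[$, and $\rho$ is $C^1$ and blows up at $x^*$. The costs are $C^2$, uniformly convex and unbounded. Those hypotheses imply (A1)--(A4), except for the limit in (A4). That limit only excludes oscillations: since $\ln L'$ is unbounded, $\liminf_{u\to1}L'/L''=0$ holds automatically. It is satisfied by the examples $L=-\ln(1-u)$ and $L=u(1-u)^{-\alpha}$, $\alpha>0$, of \cite{BMNP}.

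\subsection{System of Hamilton-Jacobi equations}
Introduce the convex conjugates
\[
L^\circ(w):=\max_{0\le u<1}\{uw-L(u)\},\qquad c^\circ(z):=\max_{0\le v<\vmax}\{vz-c(v)\}.
\]
They are $C^1$, and their derivatives are the maximizers $\tilde u(w)$ and $\tilde v(z)$. Here $\tilde u(w)=0$ for $w\le L'(0)$ and $\tilde u(w)=(L')^{-1}(w)$ otherwise, and similarly for $\tilde v$. The Hamiltonian is
\[
H=h+\sigma^2x\xi,\qquad h(x,\xi,p):=\Big(\frac kp-\lambda-\mu\Big)x\xi-L^\circ\Big(\frac\xi p\Big)-c^\circ(x\xi).
\]
\begin{definition}
A solution of \eqref{sys}--\eqref{BC} is a pair $V,p\in C([0,x^*])\cap C^2(]0,x^*[)$, with $p>0$, which satisfies \eqref{BC} and solves \eqref{sys} on $]0,x^*[$ with $v=\tilde v(xV')$. Its repayment rate is $u=\tilde u(V'/p)$.
\end{definition}
This is the regularity obtained in the proof of \cite[Theorem 3.1]{CGN}. Our theorems concern this boundary value problem. For the interpretation of $(u,v,p)$ as an optimal feedback solution, see \cite[Section 3.1]{CGN}.

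Define the following constants, none of which depends on $\sigma$:
\[
\thetam:=\min\Big\{\min\theta,\ \frac{k}{k+\vmax}\Big\},\qquad K_0:=\frac k{\thetam}+|\lambda+\mu|+\vmax,\qquad K:=\frac{1+K_0x^*}{\thetam^2}.
\]
With $u=\tilde u(\xi/p)$ and $v=\tilde v(x\xi)$, we have
\[
h(x,0,p)=0,\qquad h_\xi=\frac{kx-u}{p}-(\lambda+\mu+v)x,\qquad h_p=\frac{(u-kx)\xi}{p^2}.
\]
Hence, for $x\in[0,x^*]$ and $p\in[\thetam,1]$,
\begin{gather}
|h_\xi+u/p|\le K_0x,\qquad |h_\xi|\le K,\qquad |h|\le K|\xi|,\qquad |h_p|\le K|\xi|,\label{h1}\\
-L^\circ(\xi/p)-K_0x\xi~\le~h~\le~L(1/2)-\xi/2+K_0x\xi\qquad\text{for }\xi\ge0.\label{h2}
\end{gather}
Since $h$ is concave in $\xi$,
\begin{equation}\label{h3}
h/\xi\ \text{ is non-increasing in $\xi$, and }\ h_\xi\le h/\xi,\qquad\text{for }\xi>0.
\end{equation}
Two elementary estimates will be used repeatedly.
\begin{lemma}\label{ode}
\begin{itemize}
\item[(a)] If $|g|\le m$ and $|g''|\le C_1|g'|+S$ on an interval of length $l$, with $S\ge0$, then $|g'|\le e^{C_1l}(2m/l+\int S)$ on that interval.
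\item[(b)] Let $T\ge1$, $\eta>0$ and $\nu\in\{0,\frac12\}$. Let $g\ge0$ be locally Lipschitz on $[T,\infty[$, with $g'\le-\eta t^{-\nu}g+\sum_j a_jt^{-m_j}$ a.e., where the sum is finite and $a_j\ge0$. Then
\[
g(t)\le C\Big(g(T)\,t^{-4}+\sum_ja_jt^{\nu-m_j}\Big),
\]
where $C$ depends only on $T,\eta,\nu$ and the $m_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Gr\"onwall's inequality from a point where $|g'|\le2m/l$. For (b), use the integrating factor $e^{\phi}$ with $\phi(t)=\eta t^{1-\nu}/(1-\nu)$. By l'H\^opital's rule, $\int_T^te^{\phi(s)}s^{-m}ds\sim\eta^{-1}t^{\nu-m}e^{\phi(t)}$ as $t\to\infty$.
\end{proof}

\section{Optimal feedback solutions}
\subsection{Existence and a priori bounds}
Set
\[
x_1:=\min\Big\{\frac{x^*}2,\frac1{4(K_0+\sigma^2)}\Big\},\qquad
M^*:=\max\Big\{4L(1/2)+4\rho(x_1)B,\ \Big(\frac{2B}{x_1}+\frac{rB}K\Big)\exp\frac{8Kx^*}{\sigma^2x_1^2}\Big\}.
\]
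\begin{theorem}\label{T1}
Under (A1)--(A3), the problem \eqref{sys}--\eqref{BC} has a solution for every $\sigma>0$. Every solution satisfies
\begin{equation}\label{bds}
0\le V\le B,\qquad \thetam\le p\le1,\qquad 0<V'\le M^*
\end{equation}
on $]0,x^*[$. In particular, $v(x)=0$ whenever $x\le c'(0)/M^*$.
\end{theorem}
The bound on $V'$ and the barrier at the origin follow \cite{BMNP,CGN}. In place of the parabolic approximation used there, we truncate the interval.
\begin{lemma}\label{apr}
Let $0\le\alpha\le x_1/2$ and $x^*/2<\beta\le x^*$. Let $(V,p)$ be continuous on $[\alpha,\beta]$, with $p>0$, and solve \eqref{sys} in the interior. If it equals $(0,1)$ at $\alpha$ and $(B,\theta^*)$ at $\beta$, then \eqref{bds} holds on $]\alpha,\beta[$.
\end{lemma}
\begin{proof}
The function $\Phi:=\rho B/(r+\rho)$ is non-decreasing, with values in $[0,B[$, and
\begin{equation}\label{Phi}
AV''+H(x,V',p)=(r+\rho)(V-\Phi).
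\end{equation}
So $V\le\Phi$ at an interior maximum and $V\ge\Phi$ at an interior minimum. In the same way, at its interior extrema $p$ is compared with $(k+\rho\theta)/(k+v+\rho)\in[\thetam,1]$. This gives the first two bounds.

Suppose that $]z_1,z_2[$ is a maximal interval on which $V'<0$. Since $0\le V\le B$, both endpoints are interior. Thus $V'(z_i)=0$ and $V''(z_1)\le0\le V''(z_2)$. By \eqref{Phi}, $V(z_1)\le\Phi(z_1)\le\Phi(z_2)\le V(z_2)$, which is absurd. Hence $V'\ge0$.

If $V'(z)=0$, then $V''(z)=0$ and $V(z)=\Phi(z)$. By \eqref{Phi}, the function $g=V-V(z)+V'\ge0$ satisfies $g'\le Cg$ locally on $[z,\beta[$. As $g(z)=0$, it vanishes there, and $B=\Phi(z)<B$. Hence $V'>0$.

There is a point of $]x_1/2,x_1[$ where $V'\le2B/x_1$. Since $AV''\le rB+KV'$, Gr\"onwall's inequality gives $V'\le M^*$ on $[x_1,\beta[$. On $]\alpha,x_1]$, \eqref{h2} yields $AV''\ge V'/4-L(1/2)-\rho(x_1)B$. So if $V'$ exceeded $M^*$ there, it would keep increasing up to $x_1$, which is impossible.
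\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}] By Lemma \ref{apr}, only existence remains to be shown.

{\bf Step 1.} Take $\alpha_n\downarrow0$ and $\beta_n\uparrow x^*$, with $0<\alpha_n\le x_1/2$ and $x^*/2<\beta_n<x^*$. Given $V,p\in C^1([\alpha_n,\beta_n])$ with $\thetam\le p\le1$, solve the linear equations
\begin{align*}
A\hat V''+\Big(\int_0^1H_\xi(x,sV',p)\,ds\Big)\hat V'-(r+\rho)\hat V&=-\rho B,\\
A\hat p''+H_\xi(x,V',p)\,\hat p'-(k+\tilde v(xV')+\rho)\hat p&=-k-\rho\theta,
\end{align*}
with the boundary values of Lemma \ref{apr}. Their coefficients are continuous and bounded independently of $(V,p)$. The maximum principle gives $0\le\hat V\le B$ and $\thetam\le\hat p\le1$, and Lemma \ref{ode}(a) then bounds $(\hat V,\hat p)$ in $C^2$. The map $(V,p)\mapsto(\hat V,\hat p)$ is continuous in $C^1$, so Schauder's theorem provides a fixed point $(V_n,p_n)$. This pair solves \eqref{sys} on $]\alpha_n,\beta_n[$.

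The $C^2$ bounds are uniform in $n$ on compact subsets of $]0,x^*[$. A subsequence therefore converges in $C^1_{\rm loc}$, and by the equations in $C^2_{\rm loc}$, to a solution $(V,p)$ of \eqref{sys}. Since $0<V_n'\le M^*$, the limit $V$ attains its boundary values.

{\bf Step 2.} Let $x_0=\min\{x_1,c'(0)/M^*\}$. On $[\alpha_n,x_0]$ there is no devaluation, and $q=1-p_n$ satisfies
\[
Aq''+H_\xi q'-(k+\rho)q=-\rho(1-\theta)\ge-Cx,\qquad H_\xi\le(K_0+\sigma^2)x.
\]
Put $\gamma=k/(2K_0+2\sigma^2)\in\,]0,1[$. The same operator applied to $x^\gamma$ is at most $-kx^\gamma/2$. By comparison, $1-p_n\le C'x^\gamma$ with $C'$ independent of $n$. Hence $p(0+)=1$.

{\bf Step 3.} Fix $0<\delta<x^*/2$ and let $\omega_\delta=\max_{[x^*-\delta,x^*]}|\theta-\theta^*|$. Take $n$ so large that $\beta_n\ge x^*-\delta/2$. On $[x^*-\delta,\beta_n]$, both functions $z=\pm(p_n-\theta^*)-\omega_\delta$ satisfy
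\[
Az''+H_\xi z'-\rho z\ge-(k+\vmax),\qquad z\le1,\qquad z(\beta_n)\le0.
\]
Choose $m$ with $mA(x^*/2)\ge K+\sigma^2x^*+1$, and set $\zeta=C_\delta(1-e^{-m(\beta_n-x)})$. Then $A\zeta''+H_\xi\zeta'-\rho\zeta\le-C_\delta me^{-mx^*}$. For $C_\delta$ large, independently of $n$, comparison gives $z\le\zeta$. In the limit,
\[
|p(x)-\theta^*|\le\omega_\delta+mC_\delta(x^*-x)\qquad\text{on }[x^*-\delta,x^*[.
\]
Letting $x\to x^*$ and then $\delta\to0$, we obtain $p(x^*-)=\theta^*$.
\end{proof}

\subsection{Uniqueness for large volatility}
\begin{theorem}\label{T2}
Assume (A1)--(A4). There exists $\sigma_0$, depending on the remaining data, such that \eqref{sys}--\eqref{BC} has exactly one solution for every $\sigma\ge\sigma_0$.
\end{theorem}
In this subsection, $C$ and $\eta$ denote positive constants which depend neither on $\sigma$ nor on the solution. We use the variable
\[
t:=\frac\ve x\in[\tau,\infty[,\qquad\text{where}\quad\ve:=\frac2{\sigma^2},\quad\tau:=\frac\ve{x^*},
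\]
and a dot stands for $d/dt=-A\,d/dx$. Note that $A=\ve/t^2$ and $\int_t^\infty A\,ds=x\le x^*$. Given a solution, put
\[
\xi:=V',\qquad w:=\xi/p,\qquad Y:=A\xi=-\dot V>0,\qquad f:=h_\xi(x,\xi,p).
\]
Then $u=\tilde u(w)$ and $v=\tilde v(tY)$. Since $A'=\sigma^2x$, the system \eqref{sys} becomes
\begin{align}
\dot Y&=A\,[\,h-rV+\rho(B-V)\,],\label{eY}\\
\ddot p&=f\dot p+AS,\qquad S:=(k+v)p-k+\rho(p-\theta).\label{ep}
\end{align}

\begin{lemma}\label{big}
Let $\xi_0:=\thetam L'(0)$. There are $\bar x\in\,]0,x^*/2]$ and $T\ge1$ such that, for $\ve$ small, every solution has the following properties, where $\bar t:=\ve/\bar x$.
\begin{itemize}
\item[(i)] $Y\le C$ on $]\tau,\infty[$, $\ |\dot p|\le C$ on $[\bar t,\infty[$, and $u=v=0$ on $]\tau,\bar t\,]$.
\item[(ii)] For each $T'\ge1$ there is $\eta_{T'}>0$ such that $Y\ge\eta_{T'}$ on $[\bar t,T']$, for $\ve$ small depending on $T'$.
\item[(iii)] On $[T,\infty[$ one has $v=0$, $\ \xi\ge\xi_0$, $\ rV\le\xi_0/(2t)$, and
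\[
Y\le C(t^{-4}+\ve t^{-2}),\qquad f\le-\eta t^{-1/2},\qquad|\dot p|\le C(t^{-4}+\ve t^{-5/2}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
{\bf 1.} By \eqref{eY}, $\dot Y\ge-KY-rBA$. Every interval $[t,t+1]$ contains a point where $Y\le B$. Integrating backwards from it gives $Y(t)\le e^K(B+rBx^*)$. Where $x\le x^*/2$, the function $S$ is bounded, and Lemma \ref{ode}(a) gives $|\dot p|\le C$.

For $t\ge1$ we have $x\le\ve$. So for $\ve$ small, \eqref{h2} implies $\dot Y\le-Y/4+C\ve t^{-2}$. By Lemma \ref{ode}(b) and integration from infinity,
\begin{equation}\label{dec}
Y\le C(t^{-4}+\ve t^{-2}),\qquad V\le C(t^{-3}+\ve t^{-1})\qquad\text{for }t\ge1.
\end{equation}

{\bf 2.} These bounds allow us to fix $0<t_0<1<T_0$ such that $V\ge3B/4$ at $t_0$ and $V\le B/4$ at $T_0$. Then $Y(t_1)\ge B/(2T_0)$ for some $t_1\in[t_0,T_0]$. Where $x\le x^*/2$ we have $|\dot Y|\le KY+CA$, and therefore
\[
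Y(t)\ge\frac B{2T_0}e^{-K|t-t_1|}-C\max\Big\{\frac\ve t,\frac\ve{t_0}\Big\}.
\]
Choose $\bar x\le x^*/2$ with $C\bar x\le Be^{-KT_0}/(4T_0)$. This gives (ii) on $[\bar t,T_0]$. On $[T_0,T']$ the last term is $O(\ve)$, so (ii) holds there too. For $x\ge\bar x$ we have $\xi=\ve Y/x^2\le C\ve$, hence $u=v=0$. This completes (i).

{\bf 3.} By \eqref{dec} we can fix $T_1\ge1$ such that, for $\ve$ small and $t\ge T_1$,
\[
tY\le c'(0),\qquad rV\le\frac{\xi_0}{2t},\qquad K_0x\le\frac1{2t}.
\]
In particular $v=0$ there. From $\xi=t^2Y/\ve$, \eqref{eY} and \eqref{h2},
\[
\dot\xi\ge\frac{3\xi}{2t}-\frac{\xi_0}{2t}-L^\circ(w).
\]
When $\xi=\xi_0$ we have $w\le L'(0)$, and the right side is positive. By (ii), $\xi(T_1)>\xi_0$ for $\ve$ small. Hence
\begin{equation}\label{xi}
\xi>\xi_0,\qquad\frac{\dot\xi}{\xi}\ge\frac1t-\frac{L^\circ(w)}{\xi_0}\qquad\text{for }t\ge T_1.
\end{equation}
Next, \eqref{eY} and \eqref{ep} give
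\[
\frac d{dt}\frac{\dot p}Y=\Big(f-\frac h\xi+\frac{rV-\rho(B-V)}\xi\Big)\frac{\dot p}Y+\frac S\xi .
\]
By \eqref{h3}, the function $g=|\dot p|/Y$ satisfies $\dot g\le g/(2t)+C$, and $g(T_1)\le C$. Thus $g\le Ct$ and $|\dot p|\le C(t^{-3}+\ve t^{-1})$. We now fix $T\ge T_1$ such that $|\dot p|/p\le1/(2t)$ for $t\ge T$ and $\ve$ small.

{\bf 4.} By \eqref{xi}, for $t\ge T$,
\[
\frac{\dot w}w\ge\frac1{2t}-\frac{L^\circ(w)}{\xi_0}.
\]
So $tL^\circ(w)$ is non-decreasing wherever it is below $\xi_0/2$. It exceeds $\xi_0/2$ at $t=T$ for $\ve$ small, since $w(T)\ge\eta_T/\ve$. Hence $L^\circ(w)\ge\xi_0/(2t)$ on $[T,\infty[$. When $u\le1/2$ we have $L^\circ(w)=\int_0^usL''(s)\,ds\le Cu^2$. It follows that $u\ge2\eta t^{-1/2}$ for some $\eta$. By \eqref{h1}, $f\le-u+K_0\ve/t\le-\eta t^{-1/2}$ for $\ve$ small.

Now \eqref{ep} gives, on $[T,\infty[$,
\[
\frac d{dt}|\dot p|\le-\eta t^{-1/2}|\dot p|+\ve t^{-2}|S|,\qquad|S|\le C(1-p+t^{-1}).
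\]
If $|S|\le Ct^{-m}$ with $0\le m\le1$, Lemma \ref{ode}(b) yields $|\dot p|\le C(t^{-4}+\ve t^{-m-3/2})$, and so $1-p\le Ct^{-m-1/2}$. Using this with $m=0$, $m=1/2$ and $m=1$ in turn completes (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Suppose that, along a sequence $\ve\to0$, there are two distinct solutions $(V_i,p_i)$, $i=1,2$. By Lemma \ref{big}(iii), the positive number
\[
\Delta:=\sup_{t\ge\tau}\,(1+t)^{1/4}\big(|V_1-V_2|+|p_1-p_2|\big)
\]
is finite. Define
\[
W:=\frac{V_1-V_2}\Delta,\qquad P:=\frac{p_1-p_2}\Delta,\qquad D:=\frac{\ln(Y_1/Y_2)}\Delta,\qquad E:=\frac{\ln(p_1/p_2)}\Delta .
\]
Then $E$ has the sign of $P$, $|E|\le|P|/\thetam$, and
\begin{equation}\label{norm}
\sup_{t\ge\tau}\,(1+t)^{1/4}(|W|+|P|)=1.
\end{equation}
Subtracting the equations and using \eqref{h1}, we get
\begin{align}
\ddot W&=\bar f\dot W+A(r+\rho)W+\bar gP,\qquad\text{with }|\bar f|\le K,\quad|\bar g|\le KY_2\le C,\label{eW}\\
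\ddot P&=f_1\dot P+\frac{f_1-f_2}\Delta\,\dot p_2+A(k+v_1+\rho)P+Ap_2\frac{v_1-v_2}\Delta,\label{eP}
\end{align}
where
\begin{equation}\label{df}
\frac{f_1-f_2}\Delta=\frac{(u_1-kx)P}{p_1p_2}-\frac{u_1-u_2}{\Delta\,p_2}-x\,\frac{v_1-v_2}\Delta .
\end{equation}
Let $\omega(w):=\sup\{L'(u)/L''(u):\tilde u(w)\le u<1\}$. By (A4), $\omega$ is bounded and tends to $0$ as $w\to\infty$. The derivative of $s\mapsto\tilde u(e^s)$ is a.e.\ equal to $0$ or to $L'(\tilde u)/L''(\tilde u)$. Hence
\begin{equation}\label{du}
\frac{|u_1-u_2|}\Delta\le\omega(\min\{w_1,w_2\})\,(|D|+|E|),\qquad\frac{|v_1-v_2|}\Delta\le\frac{t|\dot W|}{\delta_0}.
\end{equation}

{\bf Step 1: bounded intervals.} Lemma \ref{ode}(a) and \eqref{eW} give $|\dot W|\le C$ on $[\bar t,\infty[$. Fix $T'\ge1$. By Lemma \ref{big}(ii), $|D|\le|\dot W|/\eta_{T'}$ on $[\bar t,T']$, so the quotients in \eqref{df} and \eqref{du} are bounded there. Applying Lemma \ref{ode}(a) to \eqref{eP}, we find, for $\ve$ small,
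\begin{equation}\label{loc}
|\dot W|+|D|+|\dot P|\le C_{T'}\qquad\text{on }[\bar t,T'].
\end{equation}

{\bf Step 2: small $t$.} We claim that
\begin{equation}\label{left}
|W|+|P|\le Ct\qquad\text{on }[\tau,1].
\end{equation}
Since $W(\tau)=0$, the bound for $W$ follows from \eqref{eW} by comparing $\pm W$ with $C(1-e^{-(K+1)(t-\tau)})$.

For $P$ we use the standard flux argument for viscous conservation laws. On $[\bar x,x^*[$ both solutions have $u=v=0$, and the second equation of \eqref{sys} gives
\[
xF'=(k+\rho)P,\qquad F:=axP'+E-\kappa P .
\]
Suppose that $P(z)>0$ at some $z\in[\bar x,x^*[$, and let $z_1\le x^*$ be the next zero of $P$. The function $F$ increases on $[z,z_1[$, and $P'<0$ along a sequence tending to $z_1$ from the left. Hence $F(z)\le0$. For $\ve$ small we have $\kappa\le-a/2$, and so $zP'(z)\le-P(z)/2$. The same argument applies to $-P$. Thus $|P|$ is non-decreasing in $t$ on $[\tau,\bar t\,]$, and at $t=\bar t$ we have $|P|\le2\bar t\,|\dot P|\le C\ve$. Since $\ve\le x^*t$, this and \eqref{loc} prove \eqref{left}.

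{\bf Step 3: large $t$.} By \eqref{eY},
\[
\frac d{dt}\ln Y_i=\frac{h(x,\xi_i,p_i)}{\xi_i}+\frac{\rho(B-V_i)}{\xi_i}-\frac{rV_i}{\xi_i}.
\]
For fixed $V_i,p_i$, the first two terms are non-increasing in $\xi_i$. At a point $t\ge T$ where $\xi_1>\xi_2$, we therefore have
\[
\dot D\le K|P|+\frac{(r+\rho)|W|}{\xi_0}+\frac{rV_2}\Delta\Big(\frac1{\xi_2}-\frac1{\xi_1}\Big)\le Ct^{-1/4}+\frac D{2t}.
\]
Here we used Lemma \ref{big}(iii) and $1/\xi_2-1/\xi_1\le\xi_0^{-1}\ln(\xi_1/\xi_2)$. By symmetry, the same inequality holds a.e.\ for $|D|$. With \eqref{loc}, it gives $|D|\le Ct^{3/4}$. Consequently
\[
|\dot W|\le\max\{Y_1,Y_2\}\,|D|\le C(t^{-13/4}+\ve t^{-5/4}),\qquad\frac{|f_1-f_2|}\Delta\le Ct^{3/4}.
\]
Inserting this bound and Lemma \ref{big}(iii) in \eqref{eP}, we obtain
\[
\frac d{dt}|\dot P|\le-\eta t^{-1/2}|\dot P|+C(t^{-13/4}+\ve t^{-7/4}).
\]
Lemma \ref{ode}(b) and integration from infinity now give
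\begin{equation}\label{right}
|\dot P|\le C(t^{-11/4}+\ve t^{-5/4}),\qquad|W|+|P|\le C(t^{-7/4}+\ve t^{-1/4})\qquad\text{for }t\ge T.
\end{equation}

{\bf Step 4: the limit.} By \eqref{left} and \eqref{right}, for $\ve$ small the supremum in \eqref{norm} is attained in a fixed compact subset of $]0,\infty[$. On every such subset, $W$ and $P$ are bounded in $C^2$. Also $E$ is bounded in $C^1$, because
\[
\dot E=\frac{\dot P}{p_1}-\frac{P\dot p_2}{p_1p_2}.
\]
Along a subsequence, $(W,P)\to(\bar W,\bar P)$ in $C^1_{\rm loc}$ and $E\to\bar E$ locally uniformly, where $(\bar W,\bar P)\not\equiv(0,0)$.

On compact subsets of $]0,\infty[$ we have $x\to0$, $A\to0$ and, by Lemma \ref{big}(ii), $w_i\to\infty$ uniformly. Hence $u_i\to1$, and \eqref{du} gives $(u_1-u_2)/\Delta\to0$. By \eqref{eP} and \eqref{df},
\[
\ddot P+\dot E=\Big(f_1+\frac1{p_1}\Big)\dot P+\Big(\frac{f_1-f_2}\Delta-\frac P{p_1p_2}\Big)\dot p_2+O(\ve)\longrightarrow0
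\]
locally uniformly. So $\dot{\bar P}+\bar E$ is constant, and the constant is $0$ by \eqref{right}. As $\bar E\bar P\ge0$, the function $\bar P^2$ is non-increasing. By \eqref{left}, $\bar P\equiv0$.

Now \eqref{eW} implies $|\ddot{\bar W}|\le K|\dot{\bar W}|$ a.e. So $\dot{\bar W}$ vanishes either everywhere or nowhere. Since $\bar W$ tends to $0$ at both ends of $]0,\infty[$, we get $\bar W\equiv0$. This contradiction proves uniqueness, and existence follows from Theorem \ref{T1}.
\end{proof}
The proof gives no explicit value of $\sigma_0$. We do not know whether the limit in (A4) can be omitted.

\subsection{Multiple solutions for small volatility}
\begin{theorem}\label{T3}
Let $0<\mu<r$. Let $c$ be as in (A3), with $c'(0)\ge rB/(r-\mu)$; the case $\vmax=0$ is allowed. Let $\theta$ satisfy (A1) and
\begin{equation}\label{thr}
\mu\,\theta^*\big(k-(\lambda+\mu)\theta^*\big)<k^2(1-\theta^*).
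\end{equation}
There is $\sigma_1>0$ such that the following holds for each $\sigma\in\,]0,\sigma_1]$.
\begin{itemize}
\item[(i)] Given $N\ge2$ and a compact interval $I\subset\,]0,x^*[$, there exist $\delta>0$ and an unbounded cost $L\in C^\infty([0,1[)$, as in (A3)--(A4), with this property. For every $\rho$ satisfying (A2) and $\int_0^{x^*}\rho(x)x^{-2}dx\le\delta$, the problem \eqref{sys}--\eqref{BC} has solutions $(V_j,p_j)$, $1\le j\le N$, with
\[
V_1<V_2<\dots<V_N,\qquad p_1>p_2>\dots>p_N\qquad\text{on }I.
\]
The same is true for every cost as in (A3) which is close enough to $L$ in $C^1([0,1/2])$.
\item[(ii)] If $\rho\equiv0$, there is a cost $L$ as in (A3), not required to satisfy (A4), for which there are infinitely many solutions.
\end{itemize}
\end{theorem}
Condition \eqref{thr} is mild. For $r=0.05$, $\mu=0.02$ and $\lambda=0.2$, it holds whenever $\theta^*\le0.98$. Note that $L$ depends on $\sigma$ and $N$. We may take $\theta$ constant, $c$ unbounded and as in (A4), and $\rho$ a small multiple of $x^2(x^*-x)^{-1/2}$. Theorems \ref{T2} and \ref{T3} then give the following.
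\begin{corollary}
For every $N$ there are data satisfying all the hypotheses of \cite[Theorem 3.1]{CGN} for which \eqref{sys}--\eqref{BC} has at least $N$ solutions at one value of $\sigma$, and exactly one solution for all large $\sigma$.
\end{corollary}

From now on, the hypotheses of Theorem \ref{T3} are in force and $\sigma^2<\mu$. Primes denote derivatives with respect to $y:=\ln(x/x^*)\in\,]-\infty,0]$. As long as $V'\le c'(0)$ there is no devaluation, and \eqref{sys} reads
\begin{equation}\label{ys}
aV''+\Big(\frac kp-\kappa\Big)V'-rV=F_1,\qquad ap''+\Big(\frac kp-\kappa\Big)p'+k(1-p)=F_2,
\end{equation}
with
\begin{equation}\label{F}
F_1=L^\circ(w)-\rho(B-V),\qquad F_2=\tilde u(w)\frac{p'}{xp}+\rho(p-\theta),\qquad w=\frac{V'}{xp}.
\end{equation}
We first solve \eqref{ys} with $F=(F_1,F_2)=0$, then with a small prescribed $F$, and finally impose \eqref{F}. We shall use the following consequence of the variation of constants formula on $]-\infty,0]$:
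\begin{equation}\label{bd}
\text{if $g$ is bounded and $ag'+mg=S$ with $m(y)\ge r-\mu$, then }\sup|g|\le\frac{\sup|S|}{r-\mu}.
\end{equation}

\begin{lemma}\label{base}
For $\sigma$ small, \eqref{ys} with $F=0$ has a solution $(V_0,p_0)$ satisfying \eqref{BC}, with $p_0'<0<V_0'$ and $\sup V_0'<c'(0)$. The function $w_0=V_0'/(xp_0)$ has exactly one critical point $y_0$. Moreover $y_0<0$ and $w_0''(y_0)<0$.
\end{lemma}
\begin{proof}
{\bf 1.} Consider the autonomous system
\begin{equation}\label{ric}
q'=qQ,\qquad aQ'=k-bQ-aQ^2,\qquad aR'=r-bR-aR^2,\qquad b:=\frac k{1-q}-\kappa .
\end{equation}
For $0\le q<1$ we have $b\ge b_0:=r-\mu+a$. There is an equilibrium $(0,Q_\infty,R_\infty)$, where $Q_\infty$ and $R_\infty$ are the positive roots of $as^2+b_0s=k$ and $as^2+b_0s=r$. Both exceed $1$, because $a+b_0=r-\mu+\sigma^2<r\le k$. The Jacobian at this point is triangular, with the eigenvalue $Q_\infty$ and two negative eigenvalues. Take the branch of the unstable manifold on which $q>0$. While $q\le1-\theta^*$, the signs in \eqref{ric} keep this orbit in a region
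\[
\eta\le Q\le k/b_0,\qquad\eta\le R\le r/b_0,
\]
with $\eta>0$ independent of $a$. So $q$ increases and reaches $1-\theta^*$, which is positive by \eqref{thr}. Translate $y$ so that this happens at $y=0$, and set
\[
p_0:=1-q,\qquad V_0(y):=B\exp\Big(-\int_y^0R\Big).
\]
This pair solves \eqref{ys} with $F=0$ and satisfies \eqref{BC}. Also $0<V_0'\le rB/b_0<c'(0)$.

{\bf 2.} For fixed $a$, all derivatives of $q,Q,R$ are bounded on $]-\infty,0]$. These bounds are uniform in $a$, by induction on the order $j$. Indeed, $a(Q^{(j)})'+(b+2aQ)Q^{(j)}$ is a polynomial in $a$, in $b,\dots,b^{(j)}$ and in $Q,\dots,Q^{(j-1)}$. All of these are controlled by the induction hypothesis and $q'=qQ$, so \eqref{bd} applies. The same argument works for $R$.

It follows from \eqref{ric} that $Q=k/b+O(a)$ and $R=r/b+O(a)$. In this proof, the $O(a)$ terms are uniform in $y$ and remain $O(a)$ after differentiation. Since $b'=kq'/p_0^2$,
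\begin{equation}\label{key}
\frac{R'}R+\frac{q'}{p_0}=-\frac{b'}b+\frac{q'}{p_0}+O(a)=-\frac{\kappa q'}{bp_0}+O(a).
\end{equation}
Now $(\ln w_0)'=R-1+R'/R+q'/p_0$, and therefore
\[
b\,(\ln w_0)'=\Gamma(p_0)+O(a),\qquad\Gamma(p):=\mu-\frac{k(1-p)}p-\frac{k(\lambda+\mu)(1-p)}{k-(\lambda+\mu)p}.
\]
Since $0<\lambda+\mu<k$, we have $d\Gamma/dp>0$ on $]0,1]$. Moreover $\Gamma(1)=\mu>0$, and \eqref{thr} says that $\Gamma(\theta^*)<0$. Let $\bar\theta\in\,]\theta^*,1[$ be the zero of $\Gamma$. For $a$ small, $b(\ln w_0)'$ is positive near $-\infty$, is negative at $0$, and can vanish only where $p_0$ is close to $\bar\theta$. At such points its derivative, $-\frac{d\Gamma}{dp}(p_0)\,qQ+O(a)$, is negative. The conclusion follows.
\end{proof}
As $a\to0$ we have $q(y_0)\to1-\bar\theta>0$. Since $q(y)\le e^{\eta y}$, the point $y_0$ stays bounded. Hence
\begin{equation}\label{y0}
q'(y_0)\ \text{ and }\ V_0(y_0)\ \text{ are bounded away from zero as }a\to0 .
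\end{equation}

We keep the functions $q,R,b$ of this proof, and introduce the Banach spaces
\[
\Y:=\{g:\ e^{-y}g\in L^1(]-\infty,0[)\},\qquad\X:=\{g:\ g,g',g''\in\Y,\ g(0)=0\}.
\]
For $g\in\X$, the functions $e^{-y}g$ and $e^{-y}g'$ are continuous and bounded by $C\|g\|_\X$. Since $Q_\infty,R_\infty>1$, the functions $q$, $V_0$ and all their derivatives belong to $\Y$.

\begin{lemma}\label{resp}
Fix $\sigma$ small. For $F$ near $0$ in $\Y^2$, the system \eqref{ys} has a solution $(V,p)\in(V_0,p_0)+\X^2$ which depends smoothly on $F$ and equals $(V_0,p_0)$ at $F=0$. The map $F\mapsto w=V'/(xp)$ is smooth into the bounded continuous functions. If $g\in L^1$ has compact support in $]-\infty,0[$, the derivative of $(V,p,w)$ at $F=0$ in the direction $(0,-g)$ is
\[
\int\big(W_s,\ \pi_s,\ \K(\cdot,s)\big)\,g(s)\,ds .
\]
The three kernels are bounded continuous functions of $y$, which depend continuously on $s<0$ in the supremum norm. They satisfy $W_s<0<\pi_s$ on $]-\infty,0[$, and
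\begin{equation}\label{pos}
\K(y_0,y_0)>0 .
\end{equation}
\end{lemma}
\begin{proof}
{\bf 1.} The left sides of \eqref{ys}, evaluated at $(V_0+W,p_0+\pi)$, define a smooth map from a neighborhood of $0$ in $\X^2$ into $\Y^2$. Its derivative at $0$ is
\[
(W,\pi)\mapsto\Big(\mathcal VW-\frac{kV_0'}{p_0^2}\pi,\ \mathcal P\pi\Big),\qquad\mathcal VW:=aW''+bW'-rW,\qquad\mathcal P\pi:=(a\pi'+b\pi)'-k\pi .
\]
If $b$ is replaced by $b_0$, then $\mathcal V$ and $\mathcal P$ are isomorphisms from $\X$ onto $\Y$, since their characteristic roots satisfy $s_-<1<s_+$. As $b-b_0$ and $b'$ vanish at $-\infty$, the true operators are compact perturbations of these. So they are Fredholm of index zero.

The operator $\mathcal V$ is injective by the maximum principle. Suppose that $\pi\in\X$, $\mathcal P\pi=0$, and $\pi>0$ on a maximal interval $]y_1,y_2[$, where $y_1\ge-\infty$. The flux $a\pi'+b\pi$ is strictly increasing there. But it is nonnegative at $y_1$ and nonpositive at $y_2$, a contradiction. The same holds for $-\pi$, so $\mathcal P$ is injective. Both operators are thus invertible, and the inverse function theorem gives the first two assertions.

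{\bf 2.} From $aq''+bq'=kq$ we get $\mathcal Pq'=0$. Let $\chi$ solve $\mathcal P\chi=0$ with $\chi(0)=0$ and $\chi'(0)=-1$. Moving to the left from $0$, as long as $\chi>0$ we have $a\chi'+b\chi\le-a$, hence $\chi'<0$. So $\chi>0$ and $a\chi'+b\chi<0$ on all of $]-\infty,0[$. In particular,
\[
\Omega:=a(q''\chi-q'\chi')=kq\chi-q'(a\chi'+b\chi)>0 .
\]
The Green function of $-\mathcal P$ is therefore
\[
\pi_s(y)=\frac{q'(\min\{y,s\})\,\chi(\max\{y,s\})}{\Omega(s)},
\]
which is positive for $y<0$. The other two kernels are
\[
W_s=\mathcal V^{-1}\Big(\frac{kV_0'}{p_0^2}\pi_s\Big),\qquad\K(\cdot,s)=w_0\Big(\frac{W_s'}{V_0'}-\frac{\pi_s}{p_0}\Big).
\]
Continuity in $s$ follows from these formulas, and $W_s<0$ from the maximum principle.

{\bf 3.} It remains to prove \eqref{pos} for small $a$. Let $(W,\pi)$ be the positive multiple of $(W_{y_0},\pi_{y_0})$ for which $\pi=q'$ on $]-\infty,y_0]$. By \eqref{ric}, the bounded function $Z:=W'-RW$ satisfies
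\[
aZ'+(b+aR)Z=kV_0'\pi/p_0^2 .
\]
For $y\le y_0$ the right side is $b'V_0'$. Differentiating the equation for $R$ gives $aR''+(b+2aR)R'=-b'R$, which shows that $-V_0R'$ solves the same equation there. By \eqref{bd} on $]-\infty,y_0]$, we get $Z(y_0)=-V_0(y_0)R'(y_0)=O(1)$.

On $]y_0,0[$ we have $a\pi'+b\pi<0$, so $\int_{y_0}^0\pi\le aq'(y_0)/b_0$. Integrating $a|Z|'+b_0|Z|\le kV_0'\pi/p_0^2$ then gives $\int_{y_0}^0|Z|=O(a)$. Since $(W/V_0)'=Z/V_0$ and $W(0)=0$, \eqref{y0} yields $W/V_0=O(a)$ at $y_0$. By \eqref{key}, at $y=y_0$,
\[
\frac{W'}{V_0'}-\frac\pi{p_0}=\frac Z{RV_0}+\frac W{V_0}-\frac{q'}{p_0}=-\Big(\frac{R'}R+\frac{q'}{p_0}\Big)+O(a)=\frac{\kappa q'}{bp_0}+O(a).
\]
This is positive for small $a$, by \eqref{y0} and because $\kappa\to\lambda+\mu>0$.
\end{proof}

Choose $\sigma_1$ so that Lemmas \ref{base} and \ref{resp} hold for $\sigma\le\sigma_1$. Fix such a $\sigma$, and set $\ell:=w_0(y_0)=\max w_0$. The constants $C,\eta$ may now depend on $\sigma$ and $I$. They do not depend on $L$, $\rho$ or the parameter $d$ below.

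\begin{lemma}\label{scale}
There is $d_0>0$, independent of $L$ and $\rho$, with the following property. Let $0<d\le d_0$, and assume (A2), (A3) and
\begin{equation}\label{Cd}
L'(0)>\ell-d^3,\qquad L'(d/2)<\ell+d^3,\qquad L'(d)>\ell+d^{3/2},\qquad\int_0^{x^*}\frac{\rho(x)}{x^2}\,dx\le d^4 .
\end{equation}
Then \eqref{sys}--\eqref{BC} has a solution with $d/2\le\sup u\le d$, for which both $p-p_0$ and $V_0-V$ lie between $\eta d^2$ and $Cd^2$ when $x\in I$.
\end{lemma}
\begin{proof}
{\bf 1.} By \eqref{pos}, there are $\gamma\in\,]0,1]$ and a compact interval $J\subset\,]-\infty,0[$, with $y_0$ in its interior, such that $\K\ge3\gamma$ on $J\times J$. Put
\[
C_0:=1+\sup_{y\le0,\ s\in J}|\K(y,s)|,\qquad J_m:=\{y\le0:\ w_0(y)\ge\ell-m\}.
\]
By Lemma \ref{base}, for small $m>0$ the set $J_m$ is a subinterval of $J$ whose length is comparable to $\sqrt m$. For small $F$, the function $-p'/(xp)$ lies between two positive constants on $J$. Hence there are $0<m_1<m_2$ such that, for all small $F$ and small $M>0$,
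\begin{equation}\label{mm}
\frac12\int_{J_{\gamma M}}\frac{-p'}{xp}\,dy\ge m_1\sqrt M,\qquad\int_{J_{(C_0+1)M}}\frac{-p'}{xp}\,dy\le m_2\sqrt M .
\end{equation}
Consider the closed convex set
\[
\D:=\Big\{(g,G)\in L^1(J)\times\Y^2:\quad g\ge0,\quad m_1^2d^2\le\int_Jg\le m_2^2d^2,\quad\|G\|\le d^3\Big\}.
\]
For $(g,G)\in\D$, extend $g$ by zero and let $(V,p,w)$ be given by Lemma \ref{resp} with $F=(0,-g)+G$. Set $u=\tilde u(w)$ and
\[
\hat g:=-\frac{u\,p'}{xp},\qquad\hat G:=\big(L^\circ(w)-\rho(B-V),\ \rho(p-\theta)\big).
\]

{\bf 2.} We claim that $(\hat g,\hat G)\in\D$ for $d$ small. Let $M=\int_Jg$. Since $\|F\|=O(d^2)$ and $\|G\|\le d^3$, Taylor's formula gives, uniformly in $y$,
\begin{equation}\label{tay}
(V,p,w)=(V_0,p_0,w_0)+\int_J\big(W_s,\pi_s,\K(\cdot,s)\big)g(s)\,ds+O(d^3).
\end{equation}
As $M$ is comparable to $d^2$, for small $d$ we have
\[
w\le w_0+C_0M\ \text{ everywhere},\qquad w\ge w_0+2\gamma M\ \text{ on }J,\qquad d^3\le\gamma M,\qquad C_0M\le d^{3/2}.
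\]
Combining this with \eqref{Cd}, we find that
\begin{itemize}
\item $w\le\ell+d^{3/2}<L'(d)$ everywhere, so $u\le d$;
\item $w\ge\ell+d^3>L'(d/2)$ on $J_{\gamma M}$, so $u\ge d/2$ there;
\item $w<\ell-d^3<L'(0)$ outside $J_{(C_0+1)M}$, so $u=0$ there.
\end{itemize}
Thus $\hat g\ge0$ is supported in $J$, and \eqref{mm} gives
\[
m_1^2d^2\le m_1d\sqrt M\le\int_J\hat g\le m_2d\sqrt M\le m_2^2d^2 .
\]
Moreover, $0\le L^\circ(w)\le u\,(w-L'(0))\le Cd^3$, and $L^\circ(w)$ is supported in a subinterval of $J$ of length $O(d)$. Since $\|\rho\|_\Y\le x^*d^4$, we get $\|\hat G\|\le Cd^4\le d^3$. This proves the claim.

{\bf 3.} The functions $\hat g$ and $\hat G$ are dominated by $C(\mathbf 1_J+\rho)\in\Y$. So the map $(g,G)\mapsto(\hat g,\hat G)$ is continuous. It is also compact. Indeed, along any sequence in $\D$, the pairs $(V-V_0,p-p_0)$ are bounded in $\X^2$. By Rellich's theorem, a subsequence of $(V,p,V',p')$ converges a.e., and dominated convergence applies.

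Schauder's theorem gives a fixed point. The corresponding pair $(V,p)$ satisfies \eqref{ys}, \eqref{F} and \eqref{BC}. It is $C^2$ for $y<0$, because the right sides \eqref{F} are continuous there. For small $d$ we still have $V'<c'(0)$, so it solves \eqref{sys}. The bounds on $I$ follow from \eqref{tay} and $W_s<0<\pi_s$.
\end{proof}

The last step uses a classical device for producing many fixed points: a nonlinearity that is alternately steep and flat. See \cite{Am} for multiplicity results in ordered Banach spaces.

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Take $d_1\le\min\{d_0,1/4\}$ so small that $Cd_1^4<\eta$, with the constants of Lemma \ref{scale}, and set $d_{j+1}:=d_j^3$. Prescribe
\[
L'(0)=\ell,\qquad L'(d_j/2)=\ell+\tfrac12d_j^3,\qquad L'(d_j)=\ell+2d_j^{3/2}\qquad(1\le j\le N).
\]
These values are strictly increasing in the argument, because $d_{j+1}<d_j/2$ and $2d_j^{9/2}<d_j^3/2$. They can therefore be interpolated by a function $L'\in C^\infty([0,1[)$ which has positive derivative and equals $1/(1-u)$ near $u=1$. Its primitive with $L(0)=0$ is unbounded and meets the requirements of (A3)--(A4).

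With $\delta:=d_N^4$, condition \eqref{Cd} holds for $d=d_1,\dots,d_N$. Lemma \ref{scale} gives $N$ solutions $(V_j,p_j)$, and they are strictly ordered on $I$ because $Cd_{j+1}^2<\eta d_j^2$. The conditions on $L'$ in \eqref{Cd} are finitely many strict inequalities, so they persist under small perturbations in $C^1([0,1/2])$. This proves (i).

For (ii), prescribe the same values for all $j\ge1$, interpolate linearly on $]0,d_1]$, and extend $L'$ to $[0,1[$ as a continuous, strictly increasing, unbounded function. Then (A3) holds. Since $\rho\equiv0$, Lemma \ref{scale} applies with every $d_j$. The resulting solutions are distinct, because the intervals $[d_j/2,d_j]$ are disjoint.
\end{proof}

\end{document}
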